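# Limits of data-dependent positive semidefinite tapering of prior and posterior covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensemble Kalman filters regularize the sample forecast covariance by a Schur product with a positive semidefinite taper, which is often computed from the ensemble itself. This work bounds what such dependence can gain. Consider a Gaussian ensemble of size $n\ge20$ in any dimension $q$, with variances at most one. We show that every positive semidefinite taper with bounded diagonal is matched, in root mean squared Frobenius error, by its own expectation, up to a factor $1+O(n^{-1/2})$ and an additive term $O(\sqrt{bq/n})$. Here $b$ is comparable to the largest row sum of the unconstrained optimal taper of Furrer and Bengtsson, and the order of the additive term is sharp. The result covers tapers chosen with knowledge of both the ensemble and the true covariance. We give a companion bound for the posterior covariance, assuming unit variances, a bounded forecast spectrum, direct observations with unit white noise, and tapers with unit diagonal. For such tapers, and short-range fields with correlated neighbors, we obtain the exact asymptotic forecast error for stationary fields on a transect and the order of both errors on regular grids.

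## 1. Introduction

The ensemble Kalman filter [7] estimates a $q\times q$ forecast covariance from $n$ ensemble members, usually with $n\ll q$. The resulting sampling noise is commonly damped by multiplying the sample covariance entrywise with a taper. Furrer and Bengtsson [8] showed that without a taper, and for a flat spectrum, a bounded mean squared error (MSE) requires $n$ of order $q^2$. They also derived the MSE of an arbitrary fixed taper and minimized it entry by entry. The minimizer need not be positive semidefinite, and they left the general constrained problem open. They further proposed estimating the taper from the ensemble, and suggested that a taper tuned for the forecast is nearly optimal for the analysis when small scales dominate.

Many later schemes build positive semidefinite tapers from the ensemble, for instance from powers of sample correlations [2,21]. In the experiments of Gilpin et al. [9], correlation-based schemes offered little or no improvement over distance-based tapering. This leaves open whether a better scheme could do much more. A taper has about $q^2/2$ free parameters, and these could in principle be used to cancel the noise in the ensemble at hand.

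Existing theory does not settle this question. The bounds for masked covariance estimators in [4,17] concern fixed masks, and [4, Remark 1.1] names data-dependent masks as a challenge. Minimax bounds [3] apply to all estimators, but only in the worst case over a class, and they do not isolate the cost of a positive semidefinite taper. The results of [1,5] give upper bounds for localized updates and filters. The closest negative results are of two kinds. For fixed Toeplitz weights, the cost of positive definiteness is classical in spectral estimation [19]. For entrywise thresholding maps, algebraic obstructions to positivity are given in [6,12]. To our knowledge, no bound has been available for positive semidefinite tapers with unrestricted dependence on the sample.

We prove such a bound for each individual forecast covariance. Up to an explicit remainder, the value of the constrained problem of Furrer and Bengtsson is a lower limit for all data-dependent positive semidefinite tapers with bounded diagonal. The ensemble can be used to learn which fixed taper suits the true covariance, but beyond that remainder it cannot be used to cancel its own noise.

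Section 2 formulates the problem. Sections 3 and 4 treat the forecast and analysis covariances, and Section 5 evaluates the bounds on regular grids. Section 6 discusses their scope. Proofs are collected in the Appendix.

## 2. Background and problem formulation

### 2.1. Tapered covariances and distance measure

Let $x_1,\dots,x_n$ be independent $\mathcal N_q(0,P)$ vectors. Throughout, $n\ge20$, and the forecast covariance $P=(p_{ij})$ is scaled so that $0<p_{ii}\le1$. The sample covariance is $S=(s_{ij})=n^{-1}\sum_kx_kx_k'$. An ensemble of $n+1$ members with estimated mean leads to the same model.

We write $\circ$ for the Schur product, $J$ for the matrix of ones, $\varrho(\cdot)$ for the spectral radius and $\preceq$ for the positive semidefinite order. Further,
$$\langle A,B\rangle=\operatorname{tr}(A'B),\qquad \|A\|^2=\langle A,A\rangle,\qquad \|A\|_{\rm E}^2=\mathrm E\|A\|^2 .$$

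Fix $\rho\ge1$. A *taper* is a positive semidefinite matrix with diagonal entries at most $\rho$, so bounded inflation is included. A *correlation taper* has unit diagonal. A *data-dependent taper* $\hat C$ is any random taper defined on the same probability space as the ensemble. It may depend on the ensemble, on $P$ and on additional randomness. Its *mean taper* is $\bar C=\mathrm E\hat C$.

For a fixed matrix $C$, Eq. (19) of [8] gives
$$\mathcal R(C)=\|C\circ S-P\|_{\rm E}^2=\sum_{i,j}\big\{(1-c_{ij})^2p_{ij}^2+c_{ij}^2v_{ij}\big\},\qquad v_{ij}=\frac{p_{ij}^2+p_{ii}p_{jj}}n. \tag{1}$$
The unconstrained minimizer $C^0$ has entries $c^0_{ij}=p_{ij}^2/(p_{ij}^2+v_{ij})$. Our remainder terms involve
$$b=\max_i\sum_j\min\Big(1,\frac{np_{ij}^2}{p_{ii}p_{jj}}\Big). \tag{2}$$
Each summand in (2) lies between $c^0_{ij}$ and $3c^0_{ij}$, so $b$ is comparable to the largest row sum of $C^0$. Since $\mathcal R(C^0)=\sum c^0_{ij}v_{ij}$, we have $\mathcal R(C^0)\le2bq/n$. For a stationary field with unit variances on a periodic grid, also $\mathcal R(C^0)\ge bq/(3n)$.

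### 2.2. Motivating example

Without positive semidefiniteness, dependence on the data can cancel noise. The weights $p_{ij}/s_{ij}$ give zero error, and even zero–one weights can be far better than their mean. Take $P=I$, so that $b=1$. Keep the diagonal of $S$, and keep an off-diagonal entry only if $|s_{ij}|\le\eta/\sqrt n$, with $\eta$ small and $q\ge\eta^{-3}$. The MSE is of order $\eta^3q^2/n$. The mean of this mask has off-diagonal entries of order $\eta$, so its MSE is of order $\eta^2q^2/n$.

Thus a general mask can beat its own mean by an arbitrary factor, even when both errors are much larger than $bq/n$. We show next that a taper cannot.

## 3. Data-dependent tapers and the forecast covariance

### 3.1. Comparison with the mean taper

**Proposition 1.** *There is a constant $K$, depending only on $\rho$, such that for every $P$ and every data-dependent taper $\hat C$,*
$$\Big(\mathcal R(\bar C)+\|(\hat C-\bar C)\circ S\|_{\rm E}^2\Big)^{1/2}\le\Big(1+\frac K{\sqrt n}\Big)\|\hat C\circ S-P\|_{\rm E}+K\sqrt{\frac{bq}n}. \tag{3}$$

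If $\hat C$ were independent of the ensemble, (3) would be an equality with $K=0$. The proposition says that arbitrary dependence gains little over this orthogonal decomposition, in which the fluctuations of the taper only add error. No stationarity, conditioning assumption or relation between $n$ and $q$ is needed.

The order of the last term is sharp. Let $P$ be block diagonal, with blocks of ones of size $b$, and let $\rho=2$. Each diagonal block of $S$ equals $sJ$ with $s\sim\chi^2_n/n$. The block diagonal taper with blocks $\min(2,1/s)J$ has MSE $bq\,\mathrm E(1-2s)_+^2$, which is exponentially small in $n$. Every fixed matrix has MSE at least $\mathcal R(C^0)=2bq/(n+2)$.

### 3.2. Tapers chosen in hindsight

The best conceivable rule sees both $S$ and $P$ and minimizes the realized error.

**Corollary 2.** *Let $\mathcal C$ be a closed convex set of tapers containing $I$, and let $\mathcal R_{\mathcal C}=\min_{C\in\mathcal C}\mathcal R(C)$. Then, with $K$ depending only on $\rho$,*
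$$\sqrt{\mathcal R_{\mathcal C}}-K\sqrt{\frac{bq}n}\le\Big(\mathrm E\min_{C\in\mathcal C}\|C\circ S-P\|^2\Big)^{1/2}\le\sqrt{\mathcal R_{\mathcal C}}. \tag{4}$$

Examples of $\mathcal C$ are all tapers, all correlation tapers, and tapers with prescribed off-diagonal zeros. Whenever the constraint is expensive, in the sense that $\mathcal R_{\mathcal C}\gg bq/n$, hindsight removes only a vanishing fraction of the error.

The limit can be approached without knowing $P$ if a good pilot estimator $\tilde P$ is available. Let $\hat C$ minimize $\|C\circ S-\tilde P\|$ over $\mathcal C$. Projection onto the convex set $\{C\circ S:C\in\mathcal C\}$ is a contraction, so
$$\|\hat C\circ S-P\|_{\rm E}\le\sqrt{\mathcal R_{\mathcal C}}+\|\tilde P-P\|_{\rm E}. \tag{5}$$

## 4. Data-dependent tapers and the analysis covariance

As in [8, Sections 3.3 and 6], let the observation operator and the observation error covariance both be the identity. The true and the propagated analysis covariances are
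$$P^a=I-(I+P)^{-1},\qquad \hat P^a_C=I-(I+C\circ S)^{-1},$$
and they equal the corresponding Kalman gains. For any taper, the resolvent identity gives
$$\|\hat P^a_C-P^a\|\le\|C\circ S-P\|. \tag{6}$$
The reverse inequality fails, even up to a constant, because the update suppresses large spurious eigenvalues. Lower bounds therefore need a separate argument.

**Proposition 3.** *Let $P$ have unit diagonal and $\varrho(P)\le\lambda$. Let $\hat C$ be a data-dependent correlation taper and put $e=\|\hat P^a_{\hat C}-P^a\|_{\rm E}$. The following hold with $K$ depending only on $\lambda$.*

*(a) If $r$ is the smallest number of eigenvalues of $\bar C$ whose sum is at least $q/2$, then*
$$\min\Big(q,\frac{q^2}{nr}\Big)\le K\Big(e^2+\frac{bq}n\Big).$$

*(b) If $\mathcal E$ is a symmetric set of index pairs with at most $k$ pairs in each row, then*
$$\sum_{(i,j)\in\mathcal E}p_{ij}^2(1-\bar c_{ij})^2\le Kk\Big(e^2+\frac qn\Big).$$

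Without tapering, $r=1$, and (a) contains the order $q^2/n$ of [8, Table 1]. A small analysis error thus requires a mean taper with many significant modes. By (b), the mean taper must also be close to one wherever $P$ is large. These requirements compete in the same way as the two terms of (1).

**Corollary 4.** *In the setting of Proposition 3, suppose that $P$ is invariant under a transitive group of permutations of the indices. Let $C^*$ minimize the forecast MSE (1) over fixed correlation tapers. Then every data-dependent correlation taper satisfies*
$$\|\hat P^a_{C^*}-P^a\|_{\rm E}^2\le\mathcal R(C^*)\le Kb\Big(\|\hat P^a_{\hat C}-P^a\|_{\rm E}^2+\frac qn\Big).$$

This confirms the suggestion of [8] up to the factor $Kb$ and the term $q/n$, even against tapers tuned for the analysis in hindsight. The invariance holds for stationary fields on periodic grids. On a $d$-dimensional grid, $b$ is bounded for finite-range covariances and is $O(\log^dn)$ for exponentially decaying ones.

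## 5. Optimal errors on regular grids

### 5.1. Stationary forecast covariance on a transect

Because the leading constant in (4) is one, we can obtain exact asymptotics.

**Corollary 5.** *Let $p_{ij}=p(i-j)$ for a fixed correlation function $p$ on $\mathbb Z$ with $p(1)\ne0$ and $\kappa=\sum_{h\in\mathbb Z}h^4p(h)^2<\infty$. Put $\omega=\{30\pi/(\kappa n)\}^{1/5}$. As $n\to\infty$ with $q\ge n$, the infimum over data-dependent correlation tapers satisfies*
$$\inf_{\hat C}\|\hat C\circ S-P\|_{\rm E}^2\sim\frac{q\kappa\omega^4}{20}=\frac{(30\pi)^{4/5}\kappa^{1/5}}{20}\,q\,n^{-4/5}.$$
*It is attained asymptotically by the fixed taper function*
$$c(h)=\frac{3\{\sin(\omega h)-\omega h\cos(\omega h)\}}{(\omega h)^3},\qquad c(0)=1. \tag{7}$$

The function (7) is the Bartlett–Priestley window, whose optimality among fixed nonnegative spectral windows is classical [19]. What is new is that no correlation taper improves the constant, however it depends on the ensemble. For the exponential covariance of [8] with fixed range, $C^0$ has the much smaller MSE $O(q\log n/n)$. In that example, (5) attains the constant without knowledge of the range, with $\tilde P$ equal to $S$ banded at lag $\log^2n$.

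### 5.2. Non-stationary covariances and higher dimensions

**Corollary 6.** *Index the state by $\{1,\dots,m\}^d$, so that $q=m^d$. Suppose that $P$ has unit diagonal, that $|p_{ij}|\le\alpha\exp(-|i-j|/\beta)$, and that $|p_{ij}|\ge p_0>0$ for nearest neighbors. For $n_0\le n\le q^3$, the smallest forecast MSE and the smallest analysis MSE over data-dependent correlation tapers are both of exact order*
$$\min\big(q\,n^{-4/(d+4)},\;q^2/n\big).$$
*The threshold $n_0$ and the implied constants depend only on $d,\alpha,\beta,p_0$.*

Within this range, the ensemble size needed for a bounded MSE has order $q^{5/4}$, $q^{3/2}$ and $q^{7/4}$ for $d=1,2,3$. For $d\ge4$ it has order $q^2$, so no correlation taper improves the requirement of [8]. With the unconstrained matrix $C^0$, order $q\log^dq$ suffices for the forecast.

## 6. Summary and discussion

Up to the terms in (3), a data-dependent positive semidefinite taper with bounded diagonal is no better than its mean. The mean taper depends on $P$, so adaptive schemes remain useful for tracking an unknown or changing covariance. Their benchmark is the fixed taper that solves the constrained problem of [8].

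The obstruction comes from enforcing positivity through the taper. Projecting $C^0\circ S$ onto the positive semidefinite cone gives a valid covariance with MSE at most $2bq/n$. In the examples of Section 5, repairing the product in this way gives a better rate than any correlation taper can.

Our results concern independent Gaussian members, the Frobenius norm and a single update. The analysis bounds also use full observation and a bounded spectrum. The constants have not been optimized, so we make no numerical claim at operational ensemble sizes. We do not know whether the factor $b$ in Corollary 4 is needed.

## Appendix

Lemma 7 is a deterministic inequality. Lemma 8 controls linear functions of the sampling error uniformly over tapers. Lemma 9 is the main step, and limits how far a taper can be negatively correlated with the squared sampling errors. The proofs of the statements in the text follow the lemmas.

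Put $U=(u_{ij})=S-P$ and $V=(v_{ij})=\mathrm E(U\circ U)$. Let $\mathcal K$ be the set of positive semidefinite matrices with diagonal entries at most one, and let $\|M\|_*=\max_{C\in\mathcal K}|\langle C,M\rangle|$. We repeatedly use that $A,B\succeq0$ implies $A\circ B\succeq0$ and $\langle A,B\rangle\ge0$. The constant $K$ may change from line to line. In the lemmas it is absolute unless stated otherwise.

**Lemma 7.** *For every $C\succeq0$ and every ensemble, $\sum_{i,j}c_{ij}^2s_{ii}s_{jj}\le n\|C\circ S\|^2$.*

**Proof.** This is a form of Welch's bound [23]; see also [13,22]. Write $S=XX'/n$ with $X$ of size $q\times n$, and let $s=(s_{ii})$. For any vector $w$, the $n\times n$ matrix $M=X'\operatorname{diag}(w)X/n$ satisfies
$$w'(S\circ S)w=\|M\|^2\ge(\operatorname{tr}M)^2/n=(w's)^2/n.$$
Hence $S\circ S\succeq ss'/n$. Take the inner product with $C\circ C\succeq0$. $\square$

**Lemma 8.** *Let $P$ have unit diagonal. Let $U_N$ be the error of the sample covariance of $N\le n$ members, and let $B$ be fixed and symmetric. Then*
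$$\mathrm E\|B\circ U_N\|_*\le K\big\{\|B\|\sqrt{bq/N}+\varrho(B)q/N\big\}, \tag{8}$$
$$\mathrm E\|B\circ U_N\|_*\le K\varrho(P)\big\{\|B\|\sqrt{q/N}+\varrho(B)q/N\big\}. \tag{9}$$

**Proof.** We use Grothendieck's inequality as in [11], Gaussian decoupling as in [17], and symmetrization and contraction as in [10].

*Step 1: reduction.* Let $\|M\|_\square=\max\varepsilon'M\delta$ over sign vectors $\varepsilon,\delta$. Grothendieck's inequality states that $|\sum m_{ij}\langle\gamma_i,\gamma_j\rangle|\le2\|M\|_\square$ for vectors $\gamma_i$ of length at most one. Thus $\|M\|_*\le2\|M\|_\square$.

Let $X,Y$ be independent $q\times N$ matrices with independent $\mathcal N_q(0,P)$ columns. By Jensen's inequality, we may replace $NU_N$ by $XX'-YY'$. The rotation $(X,Y)\mapsto(X+Y,X-Y)/\sqrt2$ shows that this has the law of $XY'+YX'$. So (8) follows from
$$\mathrm E\|B\circ XY'\|_\square\le K\big\{\sqrt{bqN}\,\|B\|+q\varrho(B)\big\}. \tag{10}$$
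For (9), add independent $\mathcal N_q(0,\varrho(P)I-P)$ vectors to the columns of $X$ and $Y$. By Jensen's inequality this does not decrease the left side of (10). Then rescale and apply (10) with $P=I$ and $b=1$.

*Step 2: nearly independent classes.* Give the pair $i\ne j$ the weight $\min(1,np_{ij}^2)$. Following Lovász [18], partition the indices into $m=\lceil b\rceil$ classes so that the total weight within classes is minimal. Moving one index cannot lower this total, so each index has weight at most $(b-1)/m<1$ within its class. For each class $\Omega$, the principal submatrix $P_\Omega$ therefore satisfies $\|P_\Omega-I\|^2\le|\Omega|/n$.

Write the rows of $X$ in $\Omega$ as $X_\Omega=P_\Omega^{1/2}G_\Omega$, where $G_\Omega$ has independent standard normal entries, enlarging the probability space if necessary. Stack these blocks into $G$. Different blocks may be dependent. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$,
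$$\mathrm E\|X-G\|^2=N\sum_\Omega\|P_\Omega^{1/2}-I\|^2\le q. \tag{11}$$
Let $G^\Omega$ be $G$ with the rows outside $\Omega$ set to zero. Since $\sum_\Omega\mathrm E\|BG^\Omega\|^2=N\|B\|^2$,
$$\sum_\Omega\mathrm E\|BG^\Omega\|\le\sqrt{mN}\,\|B\|. \tag{12}$$

*Step 3: a comparison.* Let $\mathcal T=-\mathcal T$ be a compact set of $q\times N$ matrices, and denote rows by subscripts. We claim that
$$\mathrm E\sup_{T\in\mathcal T}\sum_i|\langle X_i,T_i\rangle|\le2\sqrt q\sup_{T\in\mathcal T}\|T\|+K\sum_\Omega\mathrm E\sup_{T\in\mathcal T}\langle G^\Omega,T\rangle. \tag{13}$$
By (11), replacing $X$ by $G$ costs at most $\sqrt q\sup\|T\|$. Subtracting the expectations costs at most the same amount, since $\sum_i\mathrm E|\langle G_i,T_i\rangle|\le\sqrt q\|T\|$. Split the centered sum into classes. Within a class the rows $G_i$ are independent. Symmetrization and the contraction principle for $x\mapsto|x|$ [15, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\varepsilon_i$,
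$$\mathrm E\sup_T\sum_{i\in\Omega}\big(|\langle G_i,T_i\rangle|-\mathrm E|\langle G_i,T_i\rangle|\big)\le K\,\mathrm E\sup_T\sum_{i\in\Omega}\varepsilon_i\langle G_i,T_i\rangle.$$
The signs can be absorbed into the $G_i$, which proves (13).

*Step 4: two applications.* Put $D_\delta=\operatorname{diag}(\delta)$. We have
$$\max_\delta\|BD_\delta Y\|=\sup_{\|W\|\le1}\sum_j|\langle Y_j,(BW)_j\rangle|.$$
Apply (13) to $Y$ with $\mathcal T=\{BW:\|W\|\le1\}$, and use (12):
$$\mathrm E\max_\delta\|BD_\delta Y\|\le2\sqrt q\,\varrho(B)+K\sqrt{mN}\,\|B\|. \tag{14}$$

Next, $\|B\circ XY'\|_\square=\max_\delta\sum_i|\langle X_i,(BD_\delta Y)_i\rangle|$. Condition on $Y$ and apply (13) with $\mathcal T=\{BD_\delta Y\}$. The first term is bounded by means of (14). For the second, each row $Y_j$ is standard normal and independent of $G$, so
$$\mathrm E\max_\delta\langle G^\Omega,BD_\delta Y\rangle=\sum_j\mathrm E|\langle(BG^\Omega)_j,Y_j\rangle|\le\sqrt q\,\mathrm E\|BG^\Omega\|.$$
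Together with (12) and $m\le2b$, this proves (10). $\square$

**Lemma 9.** *Let $P$ have unit diagonal. Let $A\in\mathcal K$ be fixed and $\hat C\in\mathcal K$ be random, and put $\Gamma=\mathrm E\langle\hat C\circ A,V-U\circ U\rangle$. Then*
$$\Gamma\le\frac Kn\Big\{\|A\|\big(\sqrt{bq}+\|\hat C\circ S\|_{\rm E}\big)+bq\Big\}. \tag{15}$$
*If $\varrho(P)\le\lambda$, then also, with $K$ depending only on $\lambda$,*
$$\Gamma\le\frac Kn\Big\{\|A\|\sqrt q+q+\frac{\varrho(A)q}{\sqrt n}\Big\}. \tag{16}$$

**Proof.** *Step 1: splitting the ensemble.* Put $\xi_k=x_kx_k'-P$ and
$$\Theta=n^{-2}\sum_k\{\mathrm E(\xi_k\circ\xi_k)-\xi_k\circ\xi_k\}.$$
Split the ensemble into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with sample covariances $S_1,S_2$ and errors $U_1,U_2$. The usual decoupling identity for U-statistics (cf. [14]) gives
$$V-U\circ U=\Theta-\frac{n-1}n\operatorname{ave}(U_1\circ U_2), \tag{17}$$
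where the average is over all splits. It suffices to bound $\mathrm E\langle\hat C\circ A,\Theta\rangle$ and, for a fixed split, $\mathrm E\langle\hat C\circ B,-U_2\rangle$ with $B=A\circ U_1$. The matrix $B$ is independent of $S_2$, and $\mathrm E\|B\|^2\le5\|A\|^2/n$.

*Step 2: negligible terms.* Call a random matrix $\Xi$ *negligible* if
$$\mathrm E\sum_{i,j}\frac{\Xi_{ij}^2}{s_{ii}s_{jj}}\le K\frac{\|A\|^2}{n^3}.$$
Lemma 7 and the Cauchy–Schwarz inequality then give $\mathrm E|\langle\hat C,\Xi\rangle|\le K\|A\|\,\|\hat C\circ S\|_{\rm E}/n$, which is allowed in (15).

We have $s_{ii}\ge(S_2)_{ii}/2$. Since $S_2$ has at least ten degrees of freedom, $\mathrm E(S_2)_{ii}^{-4}\le K$. Each entry of $\Theta$ is $n^{-2}$ times a sum of $n$ independent centered variables with bounded fourth moments, so its $L^4$ norm is at most $Kn^{-3/2}$. By Hölder's inequality, $A\circ\Theta$ is negligible.

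*Step 3: a bound on $P$.* Let $P_0$ retain the entries of $P$ with $np_{ij}^2<1$ and be zero elsewhere. The matrix $P-P_0$ has at most $b$ nonzero entries per row, so $P-P_0\preceq bI$. Also $P_0\preceq bI+P_0^2/(4b)$ and $(P_0^2)_{ii}\le b/n$. With $Z=P_0^2/(4b)\succeq0$, it follows that
$$P\preceq2bI+Z,\qquad|z_{ij}|\le1/(4n). \tag{18}$$
Since $A\circ S_1\succeq0$, we obtain $B\succeq-A\circ P\succeq-2bI-A\circ Z$.

*Step 4: spectral truncation.* We may assume $B\ne0$. Put $\tau=\|B\|\sqrt{bn/q}$ and write $B=B_0+B_+-B_-$, where
$$B_+=(B-\tau I)_+,\qquad B_-=(-B-2bI)_+,$$
and $(\cdot)_+$ is the spectral positive part. Then $\varrho(B_0)\le\tau+2b$ and $\|B_0\|,\|B_+\|\le\|B\|$. The inequality $(x-\tau)_+\le x^2/(4\tau)$ gives $\operatorname{tr}B_+\le\|B\|^2/(4\tau)$. Moreover, $\|B_-\|$ is the distance from $B+2bI$ to the positive semidefinite cone, so $\|B_-\|\le\|A\circ Z\|\le\|A\|/(4n)$.

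For $B_0$, apply (8) conditionally on the first part of the ensemble:
$$\mathrm E|\langle\hat C,B_0\circ U_2\rangle|\le\mathrm E\|B_0\circ U_2\|_*\le K\big\{\sqrt{bq/n}\,\mathrm E\|B\|+bq/n\big\}.$$

For $B_+$, we use that $\hat C\circ B_+$ and $S_2$ are both positive semidefinite. By (18),
$$\langle\hat C\circ B_+,P-S_2\rangle\le\langle\hat C\circ B_+,P\rangle\le2b\operatorname{tr}B_++\langle\hat C,B_+\circ Z\rangle.$$
The first term is at most $\|B\|\sqrt{bq/n}$. The matrix $B_+\circ Z$ is negligible, because $B_+$ is independent of $S_2$ and $\mathrm E\|B_+\circ Z\|^2\le K\|A\|^2/n^3$.

Finally, $B_-$ is independent of $S_2$, and the entries of $U_2$ have $L^4$ norm at most $K/\sqrt n$. By Hölder's inequality, $B_-\circ U_2$ is negligible. Collecting terms and using $\mathrm E\|B\|\le K\|A\|/\sqrt n$ proves (15).

*Step 5: proof of (16).* Repeat Step 4 with $P\preceq\lambda I$ in place of (18), with $\tau=\|B\|\sqrt{n/q}$, and with (9) in place of (8). Now $B\succeq-\lambda I$, so the terms involving $Z$ and $B_-$ are absent. This gives
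$$\mathrm E\langle\hat C\circ B,-U_2\rangle\le K(\|A\|\sqrt q+q)/n.$$

For $\Theta$, put $w_k=x_k\circ x_k$ and $u=(u_{ii})$, and let $\mathbf 1$ be the vector of ones. Since $(w_k-\mathbf 1)(w_k-\mathbf 1)'\succeq0$,
$$n\Theta=J-\frac1n\sum_kw_kw_k'+2P\circ S\preceq-u\mathbf 1'-\mathbf 1u'+2P\circ S.$$
We have $0\preceq\hat C\circ A\preceq\varrho(A)I$ and $\langle\hat C\circ A\circ S,P\rangle\le\lambda\operatorname{tr}S$. Therefore
$$\langle\hat C\circ A,n\Theta\rangle\le2\varrho(A)\sqrt q\,\|u\|+2\lambda\operatorname{tr}S.$$
As $\mathrm E\|u\|^2=2q/n$ and $\mathrm E\operatorname{tr}S=q$, (16) follows. $\square$

**Proof of Proposition 1.** Put $D=\hat C-\bar C$ and $W=\bar C\circ S-P$, and define
$$a=\|W\|_{\rm E},\quad f=\|D\circ S\|_{\rm E},\quad g=\|\hat C\circ S-P\|_{\rm E},\quad\delta=(\sqrt{bq}+g)/\sqrt n.$$
Then $g^2=a^2+f^2+2\mathrm E\langle D,S\circ W\rangle$, where
$$S\circ W=\big\{(\bar C-J)\circ P\circ P+\bar C\circ V\big\}+(2\bar C-J)\circ P\circ U+\bar C\circ(U\circ U-V).$$
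The term in braces is deterministic and contributes nothing, because $\mathrm ED=0$.

For the second term, let $\mu_{ij}=\min(|p_{ij}|,|u_{ij}|)$. Since $s_{ij}=p_{ij}+u_{ij}$, we have $|p_{ij}u_{ij}|\le\mu_{ij}(|s_{ij}|+\mu_{ij})$. Also $\mathrm E\sum\mu_{ij}^2\le\sum\min(p_{ij}^2,v_{ij})\le2bq/n$. The entries of $D$ and $\bar C$ are at most $2\rho$ in absolute value. The contribution of this term is therefore at most $K(f\delta+\delta^2)$ in absolute value.

The third term is centered, so its contribution is $-\mathrm E\langle\hat C\circ\bar C,V-U\circ U\rangle$. Let $\Sigma=(\sqrt{p_{ii}p_{jj}})\in\mathcal K$. Apply (15) to the standardized ensemble, with the matrices $\bar C\circ\Sigma/\rho$ and $\hat C\circ\Sigma/\rho$. By (1), $\|\bar C\circ\Sigma\|\le a\sqrt n$. Also $\|\hat C\circ S\|_{\rm E}\le g+\|P\|\le g+\sqrt{bq}$. So this contribution is at least $-K(a\delta+\delta^2)$.

With $y=(a^2+f^2)^{1/2}$, we have shown that $y^2\le g^2+K\delta y+K\delta^2$. Hence $y\le g+K\delta$, which is (3). $\square$

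**Proof of Corollary 2.** The upper bound is immediate. Almost surely all $s_{ij}$ are nonzero, and on this event the minimizer $\hat C$ is unique and continuous in $S$. It is thus a data-dependent taper, and $\bar C\in\mathcal C$ by convexity. Its MSE is at most $\mathcal R(I)\le bq$, so the factor $1+K/\sqrt n$ in (3) can be absorbed into the additive term. $\square$

**Proof of Proposition 3.** Put $\epsilon^2=e^2/q+1/n$ and
$$F=\hat C\circ S-P,\quad Q=F(I+\hat C\circ S)^{-1}F\succeq0,\quad\Delta=(I+P)(\hat P^a_{\hat C}-P^a)(I+P).$$
Substituting $I+P=(I+\hat C\circ S)-F$ gives $\Delta=F-Q$, that is,
$$\hat C\circ U=\Delta+Q+(J-\hat C)\circ P. \tag{19}$$
On the diagonal this reads $Q_{ii}=u_{ii}-\Delta_{ii}$. Hence
$$\|\Delta\|_{\rm E}^2\le Kq\epsilon^2,\qquad\mathrm E\sum_iQ_{ii}^2\le Kq\epsilon^2. \tag{20}$$

*Part (b).* By (19), $p_{ij}^2(1-\hat c_{ij})^2\le3(u_{ij}^2+\Delta_{ij}^2+Q_{ij}^2)$. Since $Q\succeq0$, we have $Q_{ij}^2\le(Q_{ii}^2+Q_{jj}^2)/2$. Sum over $\mathcal E$, and use (20) and Jensen's inequality.

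*Part (a).* Put $t=q/r$, and let $K_1$ be a large constant depending on $\lambda$. If $t<K_1b$ or $n<K_1$, then $\min(q,qt/n)\le K_1bq/n$ and we are done. Assume $t\ge K_1b$ and $n\ge K_1$.

Let $\Pi$ project onto $r$ leading eigenvectors of $\bar C$. Let $T_0$ be the coordinate projection onto the indices with $\Pi_{ii}\le32/t$. Let $T$ be the random coordinate projection onto those of them that also satisfy $Q_{ii}\le L\epsilon$. By Markov's inequality and (20), we can choose $L=L(\lambda)$ so that each condition removes at most $q/32$ indices in expectation. Then
$$\|\Pi T\hat C^{1/2}\|_{\rm E}\ge\|\Pi\hat C^{1/2}\|_{\rm E}-\|(I-T)\hat C^{1/2}\|_{\rm E}\ge\sqrt{q/2}-\sqrt{q/16}\ge\sqrt{q/5}.$$
Set $\tilde C=T\hat CT$ and $A=(t/32)T_0\Pi T_0$. Both lie in $\mathcal K$, the matrix $A$ is fixed, and
$$\varrho(A)\le t,\qquad\|A\|^2\le qt,\qquad\mathrm E\langle\tilde C,A\rangle\ge qt/160.$$

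Let $B$ be $A$ with the entries where $np_{ij}^2\ge1$ set to zero. At most $b$ entries per row are removed, so $\varrho(B)\le t+b\le2t$ and $\|B\|^2\le qt$. We bound $\Psi=\mathrm E\langle\tilde C\circ U,B\circ U\rangle$ in two ways.

Replacing $B$ by $A$ changes $\Psi$ by at most $2bq/n$. Since $V\succeq J/n$, (16) gives
$$\Psi\ge\frac{qt}{160n}-\frac{Kq}n\Big(\sqrt t+b+\frac t{\sqrt n}\Big).$$

For the upper bound, multiply (19) by $T$ on both sides, and note that $\|B\circ U\|_{\rm E}^2\le2qt/n$. The term with $\Delta$ is bounded by (20) and the Cauchy–Schwarz inequality. The term with $Q$ is bounded by (9), because $TQT/(L\epsilon)\in\mathcal K$. In the last term only entries with $np_{ij}^2<1$ contribute, and these $p_{ij}^2$ sum to at most $bq/n$. Thus
$$\Psi\le Kq\epsilon\Big(\sqrt{\frac tn}+\frac tn\Big)+\frac{Kq\sqrt{bt}}n.$$

For $K_1$ large enough, the two bounds imply $t/n\le K\epsilon(\sqrt{t/n}+t/n)$. Hence $\min(1,t/n)\le K\epsilon^2$, which proves (a). $\square$

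**Proof of Corollary 4.** The first inequality is (6). For the second, apply an independent, uniformly chosen group element to both the ensemble and $\hat C$. This preserves the law of the ensemble and the error $e$, so we may assume that $\bar C$ is invariant. Put $t=q/r$. If $t\ge n$, use $\mathcal R(I)\le\|P\|^2\le\lambda q$ and Proposition 3(a).

Otherwise, let $\Pi$ be the spectral projection of $\bar C$ for the eigenvalues exceeding $t$. Its rank is less than $r$, so $\operatorname{tr}(\bar C\Pi)<q/2$. By invariance, the positive semidefinite matrices $\bar C(I-\Pi)$ and $\bar C\Pi$ have constant diagonals $\theta>1/2$ and $1-\theta$. Hence $C=\bar C(I-\Pi)/\theta$ is a correlation taper with $\|C\|^2\le2tq$. Moreover,
$$1-\bar c_{ij}=\theta(1-c_{ij})+\{1-\theta-(\bar C\Pi)_{ij}\}\ge\tfrac12(1-c_{ij}).$$
By (1),
$$\mathcal R(C^*)\le\mathcal R(C)\le4\sum_{i,j}p_{ij}^2(1-\bar c_{ij})^2+4tq/n.$$
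The pairs with $np_{ij}^2<1$ contribute at most $16bq/n$. The other pairs are covered by Proposition 3(b) with $k=b$, and the last term by Proposition 3(a). $\square$

**Proof of Corollary 5.** For every $h_0>0$,
$$b\le2h_0+1+nh_0^{-4}\sum_{|h|>h_0}h^4p(h)^2.$$
Taking $h_0$ to be an arbitrarily small multiple of $n^{1/5}$ shows that $b=o(n^{1/5})$. By Corollary 2, it suffices to treat fixed correlation tapers.

The function (7) is the characteristic function of the density $f_\omega(x)=\frac3{4\omega}(1-x^2/\omega^2)_+$. This density has variance $\omega^2/5$ and satisfies $\int f_\omega^2=3/(5\omega)$. Hence $0\le1-c(h)\le h^2\omega^2/10$, and $\sum_hc(h)^2=6\pi/(5\omega)$ once $\omega\le\pi$. By (1), its MSE divided by $q$ is at most
$$\frac{\kappa\omega^4}{100}+\frac{6\pi}{5n\omega}+O(1/n)=\frac{\kappa\omega^4}{20}+O(1/n).$$

Conversely, let $C$ be any fixed correlation taper with $\mathcal R(C)=O(qn^{-4/5})$. Put $\gamma(h)=q^{-1}\sum_ic_{i,i+h}$, summing over the admissible indices. Since $C\succeq0$, we have $\gamma(h)=\int\cos(hx)f(x)\,dx$ for a probability density $f$ on $[-\pi,\pi]$. For fixed $h_0\ge1$, the Cauchy–Schwarz inequality along each diagonal and Parseval's identity give
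$$\frac{\mathcal R(C)}q\ge\sum_{|h|\le h_0}p(h)^2\Big(1-\gamma(h)-\frac{|h|}q\Big)^2+\frac{2\pi}n\int f^2. \tag{21}$$
The term $h=1$ shows that $1-\gamma(1)=O(n^{-2/5})$. Since $0\le1-\gamma(h)\le h^2(1-\gamma(1))$ and $q\ge n$, dropping $|h|/q$ changes (21) by $o(n^{-4/5})$.

Fix $0<\eta<1/h_0$. The mass of $f$ on $[-\eta,\eta]$ tends to one. With $y=\int_{-\eta}^\eta x^2f(x)\,dx$,
$$1-\gamma(h)\ge\Big(1-\frac{\eta^2h_0^2}{12}\Big)\frac{h^2y}2\qquad(|h|\le h_0),$$
$$\int f^2\ge2\int_{-\eta}^\eta ff_\omega-\int f_\omega^2\ge\frac{9-o(1)}{10\omega}-\frac{3y}{2\omega^3}.$$
Put $\kappa'=(1-\eta^2h_0^2/12)^2\sum_{|h|\le h_0}h^4p(h)^2$ and use $2\pi/n=\kappa\omega^5/15$. Then
$$\frac{\mathcal R(C)}q\ge\frac{\kappa'y^2}4-\frac{\kappa\omega^2y}{10}+\frac{3\kappa\omega^4}{50}-o(\omega^4)\ge\kappa\omega^4\Big(\frac3{50}-\frac{\kappa}{100\kappa'}-o(1)\Big).$$
Let $n\to\infty$, then $\eta\to0$, and then $h_0\to\infty$, so that $\kappa'\to\kappa$. $\square$

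**Proof of Corollary 6.** The decay assumption gives $\varrho(P)\le K$ and $b\le K\log^dn$. Put $\ell=n^{1/(d+4)}$. By (1), the taper $c_{ij}=\exp(-|i-j|^2/\ell^2)$ has MSE at most $Kq(\ell^{-4}+\ell^d/n)=2Kq\ell^{-4}$. Also $\mathcal R(J)\le2q^2/n$. In view of (6), it remains to bound the analysis error $e$ from below.

Let $\mathcal L$ be the graph Laplacian of the grid, and put $\epsilon^2=e^2/q+1/n$. Proposition 3(b), applied to nearest neighbors, and the Cauchy–Schwarz inequality give
$$\operatorname{tr}(\mathcal L\bar C)=2\sum_{\text{edges }\{i,j\}}(1-\bar c_{ij})\le Kq\epsilon.$$
The eigenvalues of $\mathcal L$ are $\sum_{a=1}^d4\sin^2(\pi k_a/(2m))$, with $0\le k_a<m$. Let $\nu=\lceil m/\ell\rceil$, and let $\Pi$ project onto the $\nu^d$ eigenvectors with all $k_a<\nu$. Then $\mathcal L\succeq4\ell^{-2}(I-\Pi)$.

If $\operatorname{tr}(\Pi\bar C)<q/2$, it follows that $\ell^{-2}\le K\epsilon$. Otherwise $r\le\nu^d$, so $q/r\ge\min\{q,(\ell/2)^d\}$, and Proposition 3(a) applies. In both cases,
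$$\frac qn\min(\ell^d,q)\le K\Big(e^2+\frac{bq}n\Big).$$
For $n\le q^3$ we have $\min(\ell^d,q)\ge n^{1/5}$. The term containing $b$ is therefore absorbed by the left side once $n\ge n_0$. $\square$
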